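# Reservation-Based Federated Scheduling when Preempted Servers Keep Their Subjobs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reservation-based federated scheduling runs each DAG task inside sequential reservation servers and has a constant speedup factor. Its analysis needs a *handover*: when a server is preempted in the middle of a subjob, another server can continue that subjob. This paper determines, up to constant factors, the best speedup factor without handover. We consider constrained-deadline sporadic DAG tasks on $M$ identical processors, with at most $M$ servers per task and deterministic dispatchers that must succeed under every preemption pattern. If subjobs cannot be re-executed, the factor is $\Theta(\sqrt M)$ for partitioned servers and $\Theta(\log M)$ for globally scheduled servers. If they can, and the servers of a task have equal budgets, the factors are $\Theta(\log M/\log\log M)$ and $\Theta(\sqrt{\log M})$. With re-execution and unequal budgets they fall to $\Theta(\log\log M)$ and $\Theta(\log^* M)$. In this setting, no amount of re-execution restores a constant factor.

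## 1 Introduction

A sporadic real-time task releases jobs with a minimum separation, and each job must finish within a relative deadline. On a multiprocessor, a job may be parallel and is then commonly described by a directed acyclic graph (DAG) of sequential subjobs. Ueter et al. [1] reduce such tasks to sequential ones. A job with work $C$ and critical-path length $L$ receives $m$ reservation servers, which share its release time and deadline. If their budgets sum to at least $C+(m-1)L$, list scheduling finishes the job however the servers are preempted. This leads to a speedup factor of $3+2\sqrt2$.

The proof uses the fact that a running server idles only when all ready subjobs are being executed. A subjob left unfinished by a preempted server must therefore be available to the other servers. This fails if a server is an ordinary worker thread with a budget, since the state of the subjob then stays with the preempted thread. The other servers can only wait, or start the subjob again. We call such subjobs **tied** and ask what speedup factor reservations can achieve for them.

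### Task Model

A task $\tau_i$ has a DAG, a relative deadline $D_i$, and a minimum inter-arrival time $T_i\ge D_i$. Subjob $v$ has worst-case execution time (WCET) $c_v>0$. The sum of all WCETs is $C_i$, and the largest sum along a path is $L_i$.

The platform has $M\ge2$ identical processors. A task set is **feasible** if every legal release sequence can be scheduled at unit speed, with free preemption and migration. Logarithms are binary, and $\log^*M$ is the number of times the logarithm must be applied to $M$ to reach a value of at most 1.

### Related work

- *Federated scheduling.* Dedicated processors [2] need no handover, but for constrained deadlines their speedup factor is $\Omega(\min\{M,N\})$ for $N$ tasks [3]. Reservations [1] remove this obstacle. Later work reduces the budgets by using the DAG structure [4].
- *Tied tasks.* Serrano et al. [5] and Sun et al. [6] analyze OpenMP tasks that are tied to threads. The delays they study come from OpenMP's scheduling rules, whereas ours come from preempted threads.
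- *Re-execution.* Backup copies are a standard remedy for slow workers [7]. Buss et al. [8] prove lower bounds on redundant work under adversarial delays. We borrow from this literature the idea of protecting the subjobs that few workers have attempted. Bender and Phillips [9] analyze randomized replication for unit-length subjobs against an oblivious adversary and obtain a $\log^*$ overhead on the critical path. These models have no budgets, deadlines, or competing tasks. Our $\log^*M$ bound is deterministic, allows arbitrary WCETs, and arises from the scarcity of servers that are rarely preempted.
- *Jobs with little laxity.* In online machine minimization, the number of machines is related to the logarithm of the inverse laxity [10, 11]. Im et al. [11] run shortest-job-first on a separate group of machines for each laxity class. Lemma 1 and the clusters of Theorem 3 adapt these ideas to servers.

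To our knowledge, the speedup factor of reservations with tied subjobs has not been studied before.

### Contributions

We prove the following tight bounds for constrained-deadline task sets, as $M\to\infty$.

| Tied subjobs | Partitioned servers | Global servers |
|---|---|---|
| No re-execution | $\Theta(\sqrt M)$ | $\Theta(\log M)$ |
| Re-execution, equal budgets within a task | $\Theta(\log M/\log\log M)$ | $\Theta(\sqrt{\log M})$ |
| Re-execution, arbitrary budgets | $\Theta(\log\log M)$ | $\Theta(\log^*M)$ |

*Table 1: Optimal speedup factors in the model of Section 3.1.*

- The upper bounds (Theorem 3) use deadline-monotonic (DM) scheduling of the servers, within clusters in the global case. The last row needs only restarts, never two simultaneous copies of a subjob. The constants are large and have not been optimized.
- The lower bounds (Theorems 4–6) hold for every scheduler of the servers and every deterministic dispatcher, even one that knows the DAG. They assume at most $M$ servers per task and, as in [1], that the budgets must suffice under every preemption pattern.
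- Ueter et al. [1] ask how unequal budgets compare with equal ones. For tied subjobs with re-execution, the last two rows show an unbounded gap.

## 2 Issues of Reservations without Handover

**Example 1.** A subjob of length 2 precedes nine independent subjobs of length 1, so $C=11$ and $L=3$. Let $D=T=10$. The R-MIN algorithm of [1] creates two servers with budget 7.

Suppose the first server runs in $[0,1)\cup[4,10)$ and takes the first subjob, while the second runs in $[0,7)$. With handover, the second server completes that subjob at time 2 and the job meets its deadline. If the subjob is tied and is not re-executed, it completes at time 5. Only $5+2=7$ units of service then remain for nine units of work.

A server can cause such a delay only while it is not running, so budgets close to the deadline limit the damage. However, such servers leave little room for tasks with shorter deadlines. The bounds in Table 1 come from this conflict.

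## 3 Reservations for Tied Subjobs

### 3.1 Basic Concepts

All execution times are measured on the platform actually used, which has speed $s\ge1$. When only one job is considered, we drop the task index and release the job at time 0.

**Definition 1.** Task $\tau_i$ has at most $M$ **servers** $(E_{i,j},D_i,T_i)$, which are released with each of its jobs and serve only that job. A **pattern** lets each server run for exactly its budget, in finitely many subintervals of the window $[0,D)$. A server is **absent** during the rest of the window. A server with budget $E$ has **laxity** $\lambda=1-E/D$, so its total absence is $\lambda D$.

As in [1], a running server consumes its budget even when it has nothing to do. Because there are at most $M$ servers, each pattern can be realized on $M$ processors.

**Definition 2.** An **attempt** is an execution of a ready subjob on one fixed server, starting from zero. It advances only while that server executes it. A subjob finishes when one of its attempts completes. A **dispatcher** decides deterministically, from the history so far, what each running server executes. It is **safe** if it finishes the job by time $D$ under every pattern.

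*Without re-execution*, each subjob has one attempt. *With re-execution*, it may have any number, and attempts can be discarded without side effects. Dispatching takes no time. A dispatcher can observe which servers are running and knows the WCETs of ready subjobs. In the lower bounds it may also know the whole DAG and keep many attempts open on one server.

**Definition 3.** A choice of servers, server scheduler, and dispatchers is a **valid design** if it satisfies two conditions.

- **[Schedulability Condition]** Every server receives its budget in each of its windows, for every release sequence.
- **[Reservation Condition]** Every dispatcher is safe.

The design is **partitioned** if each server is bound to one processor. In a **global** design the servers may migrate. The **optimal speedup factor** of a class of designs is the infimum of the speeds at which every feasible task set has a valid design in that class.

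### 3.2 Reservation Constraints

We give two dispatchers. In both, a server has at most one open attempt and executes it whenever it runs. A running server without an open attempt is *free*.

An attempt of $v$ **fails** when its server has been absent for a total of $c_v$ since the attempt began. It is then discarded.

**Observation 1.** An attempt that is allowed to fail ends within time $2c_v$. The failed attempts on a server occupy disjoint time intervals. Hence the sum of their WCETs is at most the total absence of that server.

We also use the usual path argument [1, 12]. Suppose a job is unfinished at time $D$. Start from a ready, unfinished subjob and repeatedly move to the predecessor that finished last. This gives a path of length at most $L$. At every instant of $[0,D)$, one subjob of this path is ready and unfinished. We call it the **current** subjob.

**Algorithm 1 (R-TIER).** The servers are divided into tiers $0,\dots,J$, each with a queue.

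1. A subjob that becomes ready enters the queue of tier 0.
2. A free server takes a subjob from the queue of its tier, if there is one, and starts an attempt.
3. When an attempt fails in tier $h<J$, its subjob enters the queue of tier $h+1$.
4. Attempts in tier $J$ are never discarded.

For $J=0$, this is list scheduling without re-execution.

**Theorem 1.** *Let tier $h$ have $m_h\ge1$ servers with total absence $\Lambda_h$. R-TIER is safe if*

$$2(J+1)L+\Lambda_J+\frac{C+\Lambda_0}{m_0}+\sum_{h=1}^{J}\frac{\Lambda_{h-1}+\Lambda_h}{m_h}<D. \tag{1}$$

*Proof.* Suppose the job is unfinished at $D$. The total WCET entering tier 0 is at most $C$. By Observation 1, the total entering tier $h\ge1$ is at most $\Lambda_{h-1}$.

While the current subjob waits in the queue of tier $h$, each server of that tier is absent or executing. The total waiting time is therefore at most the sum of the fractions in (1).

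At all other times the current subjob $v$ has an open attempt. In each tier $h<J$, this lasts at most $2c_v$. In tier $J$, the attempt executes for at most $c_v$, and absences add at most $\Lambda_J$ over the whole path. Thus $D$ is at most the left side of (1), a contradiction. ∎

**Algorithm 2 (R-COPY).** The parameters are integers $\rho\ge2$ and $J\ge1$.

1. A subjob that becomes ready enters stage 0.
2. On entering stage $h<J$, it posts $\rho^h$ requests. When all the resulting $\rho^h$ attempts have failed, it enters stage $h+1$.
3. In stage $J$, it always has a pending request.
4. A free server takes a pending request, if there is one, and starts an attempt.
5. When a subjob finishes, its remaining requests and attempts are withdrawn.

**Theorem 2.** *Let there be $m\le\rho^J$ servers with total absence $\Lambda$. R-COPY is safe if*

$$2JL+\frac{C+(\rho+2)\Lambda}{m}<D. \tag{2}$$

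*Proof.* Suppose the job is unfinished at $D$. Let $a_v$ be the number of failed attempts of $v$, and let $h$ be the last stage that $v$ reaches. At most $\rho^h$ of its attempts do not fail; for $h=J$ this holds because each server has at most one open attempt. If $h\ge1$, then $a_v\ge\rho^{h-1}$. So $v$ has at most $1+(\rho+1)a_v$ attempts in all. By Observation 1, the total time spent executing attempts is at most $C+(\rho+1)\Lambda$.

While the current subjob has a pending request, every server is absent or executing. This accounts for at most $(C+(\rho+2)\Lambda)/m$ time. Otherwise the current subjob $v$ is in a stage $h<J$ whose attempts have all started, which lasts at most $2c_v$ per stage. Thus $D$ is at most the left side of (2), a contradiction. ∎

Conditions (1) and (2) can be combined with any schedulability test for sequential sporadic tasks.

## 4 Scheduling Reservation Servers

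### 4.1 Partitioned and Global Scheduling

We first bound the laxity that lightly loaded servers need. For $x\ge4$, define

$$\varphi(x)=\begin{cases}1/x&\text{for partitioned scheduling,}\\ 2^{-\lfloor x/4\rfloor}&\text{for global scheduling.}\end{cases}$$

**Lemma 1.** *Let a nonempty set of constrained-deadline servers $(E_j,D_j,T_j)$ satisfy*

$$\sum_{j:\,D_j\le t}D_j\Bigl(1+\frac t{T_j}\Bigr)\le\frac{Pt}{x}\qquad\text{for all }t>0. \tag{3}$$

*If all laxities are at least $\varphi(x)$, the servers are schedulable on $P$ processors by partitioned DM or global DM, respectively.*

*Proof.* *Partitioned case.* Assign the servers in order of nondecreasing deadline. By the test of Fisher et al. [13], server $k$ fits on a processor if

$$E_k+\sum_j(1+D_k/T_j)E_j\le D_k,$$

where $j$ ranges over the servers already there. By (3), the sum is at most $D_k/x$ on some processor, so server $k$ fits.

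*Global case.* Let $W$ be any window. A server with $D_j\le|W|$ has at most $1+2|W|/T_j$ windows that meet $W$. By (3), the windows that meet $W$ and are no longer than $W$ have total length at most $(2P/x)|W|$.

Let $W_0$ be the window with the earliest missed deadline. Let $N(t)$ count the higher-priority windows that contain $t$. Put $k=\lfloor x/4\rfloor$. Taking $t=D_j$ in (3) shows $x\le P$, so $1\le k\le P$.

The integral of $\binom{N(t)}k$ over $W_0$ is the sum of $|W_0\cap W_1\cap\dots\cap W_k|$ over all sets of $k$ higher-priority windows. List each set by nonincreasing length. In a nonzero term, each $W_i$ meets $W_{i-1}$ and is no longer than it, and the term is at most $|W_k|$. Applying the bound above $k$ times gives

$$\int_{W_0}\binom{N(t)}k\,dt\le\Bigl(\frac{2P}x\Bigr)^k|W_0|.$$

Since $\binom Pk\ge(P/k)^k$, the times in $W_0$ with $N(t)\ge P$ have measure at most $(2k/x)^k|W_0|\le2^{-k}|W_0|$. The server is kept from running only at such times. It therefore receives its budget, a contradiction. ∎

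### 4.2 Competitiveness

**Lemma 2.** *At speed $s$, a feasible task set satisfies $L_i\le D_i/s$ for all $i$ and*

$$\sum_{i:\,D_i\le t}C_i\Bigl(1+\frac t{T_i}\Bigr)\le\frac{3Mt}s\qquad\text{for all }t>0. \tag{4}$$

*Proof.* The first claim is immediate. Synchronous release gives $\sum_{D_i\le t}C_i\le Mt/s$, and periodic release gives $\sum_iC_i/T_i\le M/s$. Adding these proves (4), even with 2 in place of 3. ∎

**Theorem 3.** *In the model of Section 3.1, the upper bounds in Table 1 hold.*

*Proof.* Let $s\ge432$. Call $\tau_i$ *light* if $C_i\le D_i/2$, and *heavy* otherwise.

A light task runs sequentially in one server of budget $C_i$. We partition these servers onto $\lfloor M/2\rfloor\ge M/3$ processors as in Lemma 1. By (4), some processor always has interference at most $9D_k/s\le D_k/2$, so the partitioning succeeds.

For a heavy task, put $m_i=\lceil4C_i/D_i\rceil\le6C_i/D_i$. Then $C_i/m_i\le D_i/4$, and (4) gives

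$$\sum_{\text{heavy }i:\,D_i\le t}m_iD_i\Bigl(1+\frac t{T_i}\Bigr)\le\frac{18Mt}s,\qquad m_i\le\frac{18M}s. \tag{5}$$

For the first two rows, give each heavy task $m_i$ servers of laxity $\eta=\varphi(s/36)$. By (5) and Lemma 1, they are schedulable on the remaining $\lceil M/2\rceil$ processors. The total absence of the servers of $\tau_i$ is $m_i\eta D_i$.

*No re-execution.* Use R-TIER with $J=0$. The left side of (1) is at most $(2/s+1/4+2m_i\eta)D_i$, so $m_i\eta\le1/4$ suffices. By (5), this holds for $s\ge51\sqrt M$ in the partitioned case and for $s\ge144(\log M+3)$ in the global case.

*Equal budgets.* Use R-COPY with $\rho=\lfloor1/(4\eta)\rfloor\ge2$ and $J=\lceil\log M/\log\rho\rceil$. Since $(\rho+2)\eta\le1/2$, condition (2) holds if $s>8J$. In the partitioned case $\rho=\lfloor s/144\rfloor$, so some $s=O(\log M/\log\log M)$ suffices. In the global case $\log\rho=\lfloor s/144\rfloor-2$, so some $s=O(\sqrt{\log M})$ suffices.

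*Arbitrary budgets.* We use R-TIER with tiers of rapidly decreasing size and laxity. Let $s\ge288\cdot2^{12}$ and define

$$x_0=\frac s{288},\qquad\eta_h=\varphi(x_h),\qquad x_{h+1}=\frac{x_h}{2^{h+6}\eta_h},\qquad f_h=\frac{x_0}{2^hx_h}.$$

Then $f_0=1$ and $f_{h+1}=2^{h+5}\eta_hf_h$. For $x\ge2^{12}$, both versions of $\varphi$ satisfy $\varphi(x)\le1/x$. Induction therefore gives

$$x_h\ge4^{h+6}\qquad\text{and}\qquad x_{h+1}\ge\frac{\sqrt{x_h}}{\varphi(x_h)}\ge x_h^{3/2}.$$

In the global case we also obtain $x_{h+1}\ge2^{x_h/4}$.

Let $J_i$ be the largest $h$ with $f_hm_i\ge1$. For $h\le J_i$, tier $h$ of task $\tau_i$ has $m_{i,h}=\lceil f_hm_i\rceil\le2f_hm_i$ servers of laxity $\eta_h$. By (5), every tier in use satisfies

$$1\le f_hm_i\le\frac{M}{2^{h+4}x_h}. \tag{6}$$

Thus $x_{J_i}\le M$. It follows that $J_i=O(\log\log M)$ in the partitioned case and $J_i=O(\log^*M)$ in the global case, uniformly in $s$.

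The tier-$h$ servers of all tasks share a cluster of $P_h=\lfloor M/2^{h+2}\rfloor$ processors. The clusters use at most $M/2$ processors in total. By (6), $P_h\ge M/2^{h+3}$ for every tier in use. By (5), the left side of (3) for tier $h$ is at most

$$2f_h\cdot\frac{18Mt}s=\frac{Mt}{2^{h+3}x_h}\le\frac{P_ht}{x_h}.$$

Lemma 1 now gives the Schedulability Condition. Taking $t=D_i$ also shows $m_{i,h}\le P_h$, so no task has more than $M$ servers.

It remains to check (1). For task $\tau_i$,

$$\Lambda_h=m_{i,h}\eta_hD_i\le2^{-h-4}f_{h+1}m_iD_i.$$

Hence $\Lambda_h/m_{i,h+1}\le2^{-h-4}D_i$ for $h<J_i$, and these terms sum to at most $D_i/8$. Since $f_{J_i+1}m_i<1$, we also have $\Lambda_{J_i}<D_i/16$. Finally, $\sum_h\Lambda_h/m_{i,h}\le D_i\sum_h\eta_h<D_i/16$ and $C_i/m_{i,0}\le D_i/4$. The left side of (1) is therefore less than $(2(J_i+1)/s+1/2)D_i$, and $s\ge4(J_i+1)$ suffices. ∎

**Remark.** Theorem 3 extends to feasible arbitrary-deadline task sets with $L_i\le T_i$ at unit speed. Replace $D_i$ by $\min\{D_i,T_i\}$. A task whose deadline changes enters (4) only when $T_i\le t$, and then $C_i\le tC_i/T_i$. These tasks add at most $Mt/s$, so Lemma 2 remains true.

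### 4.3 Lower Bounds

All six lower bounds use one task set $\tau^*$, whose geometrically growing deadlines follow Chen's example [3]. It has $K=5M$ tasks, with $D_i=2^i$ and $T_i=KD_i$. Each DAG has $\ell=M^2$ layers of $M$ subjobs, and every subjob of a layer precedes every subjob of the next. At speed $s$, each subjob of $\tau_i$ takes time

$$c=\frac{D_i}{4s\ell}.$$

**Lemma 3.** *The task set $\tau^*$ is feasible, even without migration.*

*Proof.* Place the $j$-th subjob of every layer on processor $j$. At unit speed, each processor then has the same sequential tasks $(D_i/4,D_i,T_i)$. Their demand in any interval of length $t$ is at most

$$\sum_{D_i\le t}\frac{D_i}4\Bigl(1+\frac t{T_i}\Bigr)\le\frac t2+\frac t4.$$

Since the demand never exceeds $t$, earliest-deadline-first meets all deadlines [14]. Running the same schedule on all processors respects the precedence constraints. ∎

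Let $n_i(\eta)$ be the number of servers of $\tau_i$ with laxity less than $\eta$. The next lemma is a converse to Lemma 1. Define

$$\psi(x)=\begin{cases}1/(5x)&\text{for partitioned scheduling,}\\ 2^{-\lceil4x\rceil}&\text{for global scheduling.}\end{cases}$$

**Lemma 4.** *If the servers of $\tau^*$ satisfy the Schedulability Condition, then*

$$\frac1K\sum_{i=1}^Kn_i(\psi(x))\le\frac Mx\qquad\text{for }1\le x\le M.$$

*Proof.* Release all tasks at time 0 and periodically afterwards. Consider only the servers with laxity less than $\eta=\psi(x)$. Each has a budget larger than half its deadline.

*Partitioned case.* Suppose $r$ of these servers share a processor. They must belong to different tasks. Let $D_k$ be the largest of their deadlines. A server of a task $i<k$ has at least $(D_k-D_i)/T_i\ge D_k/(2KD_i)$ jobs due by time $D_k$, and these demand at least $D_k/(4K)$. Hence $(r-1)/(4K)\le\eta$. Since $K\eta\ge1$, we get $r\le5K\eta=K/x$. Summing over the processors proves the claim.

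*Global case.* Put $a=\lceil4x\rceil\le K$. Divide the tasks into at most $2K/a$ blocks of at most $a$ consecutive indices. In a block that begins with index $k$, each server under consideration is absent for less than $2^{-a}2^{k+a-1}=2^{k-1}$ in its first window. It therefore runs for more than half of $[0,2^k)$. So a block has at most $2M$ such servers, and the total is at most $4KM/a\le KM/x$. ∎

We now construct patterns that defeat the dispatcher of one task. A server runs whenever it has budget left, unless we **hold** it. If a server of laxity $\lambda$ is held for at most $\lambda D$ within the window, it receives its full budget. Our choices depend on the past actions of the dispatcher. Since the dispatcher is deterministic, they still produce one fixed pattern.

Below, $\delta>0$ is a sufficiently small absolute constant, and $s\ge1$.

**Theorem 4.** *Without re-execution, $\tau^*$ has no valid partitioned design for $s\le\delta\sqrt M$ and no valid global design for $s\le\delta\log M$.*

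*Proof.* Put $\eta=\psi(32s)$. In both cases the assumption on $s$ gives $1/\eta\le M/(32s)$. By Lemma 4, some task has $n_i(\eta)\le M/(32s)$.

Call a server of this task *fresh* if its laxity is at least $\eta$ and it has never been held. In each layer, wait until a fresh server has executed an attempt for time $c/2$. If this happens, hold one such server for time $\eta D$, and hold no other server in that layer. The subjob has no other attempt, so the layer lasts longer than $\eta D$.

Suppose the job finishes by $D$. Then at most $1/\eta\le M/(32s)$ layers contain a hold, so at least $\ell/2$ layers contain none. In those layers, all subjobs are completed by servers that are not fresh, and there are at most $M/(16s)$ such servers. Each of these layers therefore takes at least $16sc$ time. Together they take at least $8s\ell c=2D$, a contradiction. ∎

Against re-execution, holding one server is no longer enough. Put $R=\lfloor8s\rfloor+1$, so that $9\le R\le9s$. When a layer becomes ready, we start $R$ consecutive **rounds** of length $c/2$.

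A server is **engaged** with a subjob if it has spent at least $c/2$ in total on attempts of that subjob. During the rounds, a server becomes engaged with at most $R$ subjobs of the layer.

**Lemma 5.** *In each layer, choose nonempty sets of subjobs $Q_0\supseteq Q_1\supseteq\dots\supseteq Q_{R-1}$, where $Q_r$ is chosen at the end of round $r$ for $r\ge1$. During round $r+1$, hold the servers that are engaged with a member of $Q_r$ when that round begins. Then the job is unfinished at time $D$.*

*Proof.* When round $r+1$ begins, a server that is not held has spent less than $c/2$ on each member of $Q_r$. It cannot complete any of them in this round. By induction, all members of $Q_r$ are unfinished at the end of round $r+1$. Every layer thus lasts at least $Rc/2$, and the job needs at least $\ell Rc/2=RD/(8s)>D$ time. ∎

It remains to choose the sets so that no server is held for longer than its laxity allows.

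**Theorem 5.** *With re-execution and equal budgets within each task, $\tau^*$ has no valid partitioned design for $s\le\delta\log M/\log\log M$ and no valid global design for $s\le\delta\sqrt{\log M}$, provided $M$ is sufficiently large.*

*Proof.* Put $\eta=\psi(8s)$ and $g=\lceil3R/\eta\rceil$. We have $\log g=O(\log 2s)$ in the partitioned case and $\log g=O(s)$ in the global case. The assumption on $s$ therefore gives $g^{R-1}\le M$, and in particular $8s\le g\le M$.

By Lemma 4, some task has $n_i(\eta)\le M/(8s)$. If the common laxity of its servers is less than $\eta$, their total budget is at most $MD/(8s)$. This is less than the work $MD/(4s)$ of the job. So we may assume that all its servers have laxity at least $\eta$.

We spread the holds using an exponential potential, as in the method of pessimistic estimators [15]. Let $X_j$ count the rounds in which server $j$ has been held, over all layers so far, and put $\Phi=\sum_j2^{X_j}$. Initially $\Phi\le M$.

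In each layer, let $Q_0$ consist of $g^{R-1}$ subjobs. To choose $Q_r$, split $Q_{r-1}$ into $g$ equal parts. Each server is engaged with members of at most $R$ parts. By averaging, some part can be chosen as $Q_r$ so that the resulting holds multiply $\Phi$ by at most $1+R/g$.

There are at most $\ell R$ such choices, so at all times

$$X_j\le\log M+\frac{\ell R^2}{g}\log e\le\frac{2\ell R^2}g.$$

The last step uses $\ell R^2/g\ge81M$. A round has length $D/(8s\ell)$, so each server is held for at most $R^2D/(4sg)\le3RD/g\le\eta D$. The pattern is legal, and Lemma 5 shows that the dispatcher is not safe. ∎

With arbitrary budgets, a few servers may have almost no laxity. We give up the subjobs with which those servers are engaged, and let the protected sets shrink faster.

**Theorem 6.** *With re-execution and arbitrary budgets, $\tau^*$ has no valid partitioned design for $s\le\delta\log\log M$ and no valid global design for $s\le\delta\log^*M$.*

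*Proof.* Define

$$x_1=4R^2,\qquad\eta_r=\psi(x_r),\qquad x_{r+1}=\frac{8x_r^2}{\eta_r}.$$

All $x_r$ are at least 324. In the partitioned case $x_{r+1}=40x_r^3\le x_r^4$, so $\log\log x_R=O(s)$. In the global case $x_{r+1}\le2^{5x_r}\le2^{2^{x_r}}$, so $\log^*x_R=O(s)$. The assumption on $s$ thus gives $x_R\le M$.

By Lemma 4, for each $r<R$ at most $K/R$ tasks have $n_i(\eta_r)>RM/x_r$. Hence some task satisfies

$$n_i(\eta_r)\le\frac{RM}{x_r}\qquad\text{for all }r=1,\dots,R-1. \tag{7}$$

We apply Lemma 5 to this task, with sets of size

$$|Q_r|=k_r=\lceil4R^2M/x_{r+1}\rceil.$$

Note that $k_0=M$. Since $x_{r+1}\le M$, rounding up at most doubles each size. Therefore

$$\frac{k_r}{k_{r-1}}\le\frac{2x_r}{x_{r+1}}=\frac{\eta_r}{4x_r}\le\frac12. \tag{8}$$

Call a hold during round $r+1$ an *$r$-hold*. A server is *$r$-exempt* if its laxity is less than $\eta_r$, or if it has already received $\lfloor\eta_r\ell\rfloor$ $r$-holds. Since $\eta_r\ge1/x_{r+1}\ge1/M$, we have $\lfloor\eta_r\ell\rfloor\ge\eta_r\ell/2$.

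We claim that $Q_r$ can always be chosen so that at most

$$b_r=\frac{RM\eta_r}{2x_r}$$

servers are engaged with its members, none of them $r$-exempt. Suppose this has been achieved for all earlier choices. Then at most $\ell b_r$ $r$-holds have taken place. By (7), the number of $r$-exempt servers is at most

$$\frac{RM}{x_r}+\frac{\ell b_r}{\eta_r\ell/2}=\frac{2RM}{x_r}.$$

These servers are engaged with at most $2R^2M/x_r\le k_{r-1}/2$ subjobs. Remove those subjobs from $Q_{r-1}$. By (8), at least $k_{r-1}/2\ge k_r$ subjobs remain.

Let $Q_r$ consist of the $k_r$ remaining subjobs with the fewest engaged servers. The layer has at most $RM$ engaged server–subjob pairs in all. So the number of servers engaged with members of $Q_r$ is at most $2RMk_r/k_{r-1}$, which is at most $b_r$ by (8). This proves the claim.

A server of laxity $\lambda$ receives $r$-holds only if $\eta_r\le\lambda$, and then at most $\lambda\ell$ of them. It is therefore held for at most

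$$(R-1)\,\lambda\ell\cdot\frac D{8s\ell}\le\lambda D.$$

The pattern is legal, and Lemma 5 shows that the dispatcher is not safe. ∎

Theorems 3–6 together establish Table 1.

### Future research

The lower bounds rely on deterministic dispatching and on safety under every pattern. Randomized dispatchers, or interfaces that also limit the length of a single preemption, may achieve smaller factors. It is also open whether more than $M$ servers per task can help, and what happens when handover is possible but has a cost. Finally, our bounds are asymptotic, and conditions (1) and (2) remain to be evaluated on platforms of practical size.
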